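# A Short Regret Analysis of Partially Observable Risk-Sensitive Reinforcement Learning with Hindsight Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Chen and Huang (2024) stated the regret bound $\tilde{\mathcal O}\big(\frac{e^{|\gamma|H}-1}{|\gamma|H}H^2\sqrt{KHS^2OA}\big)$ for Beta Vector Value Iteration, which learns a POMDP under the entropic risk measure from hindsight observations. We give a proof of about one page, valid for every $\gamma\neq0$ and every $K$, with the same confidence level and a smaller explicit constant. It rests on one observation: along a true trajectory, the clipped beta vectors, weighted by the reward already collected, form a supermartingale whose drift is controlled by the bonus.

The statement needs a correction, because the greedy step printed in the original pseudocode has linear regret on a two-state example. We prove the bound for the exact planner that the original analysis assumes and, in an appendix, for a repaired greedy loop.

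## 1 Introduction

A reinforcement learning (RL) agent may have to weigh risk while seeing only part of its environment. A natural model is a partially observable Markov decision process (POMDP) with the entropic risk measure as objective. General POMDPs can require exponentially many samples, but polynomially many suffice if the hidden states are disclosed after each episode [2]. Zhang, Chen and Huang [1] carried this protocol over to the entropic objective and proposed Beta Vector Value Iteration (BVVI).

Their analysis changes measure to a reference POMDP, constructs risk beliefs and conjugate beliefs, and represents the value functions through beta vectors. It then proves optimism by one induction and bounds the estimation error by a second, based on a four-term decomposition. This raises a question:

**Can the regret of BVVI be read directly from its update rule?**

There appear to be two obstacles: the objective is nonlinear, and the beta vectors depend on exponentially many histories. However, an increasing transformation turns the objective into an expectation. Moreover, a total variation bound on the model controls all bounded functions at once, whatever history indexes them.

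Our contributions are as follows.

- *Regret.* We prove the main bound of [1] (Theorem 6.1 there), including its explicit form, with the constant 42 in place of 48. The same proof shows that a smaller bonus removes the factor $\sqrt H$ attributed there to history-dependency.
- *Techniques.* One two-sided drift inequality gives both optimism and the error bound. The only probabilistic tool is the Azuma–Hoeffding inequality, and no result of [1] is used.
- *Algorithm.* The printed greedy step does not solve the planning problem that [1] analyzes, and the bound is false for it (Appendix A). Our main theorem keeps the bonus, backup and clipping of BVVI and plans exactly. Appendix B treats the alternative of keeping a greedy loop.

Sections 6 and 7 contain the entire proof of the main theorem.

## 2 Related Work

**Risk-sensitive RL.** The closest argument is that of Fei, Yang, Chen and Wang [3] for fully observed MDPs. They introduced the bonus multiplier $|e^{\gamma(H-h+1)}-1|$ and unrolled the error with weights given by the exponentiated past reward. Our supermartingale uses the same weights. Liang and Luo [4] also exploit the linearity of exponential utility, together with confidence sets for distributions.

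**POMDP.** Hindsight observability is due to Lee, Agarwal, Dann and Zhang [2]. Optimism for history-dependent alpha vectors appears in [2, 5]. Exact maximization over history-dependent policies is the planning step in [2, 6].

**Risk-sensitive POMDP.** The setting, bonus and beta vectors below are those of [1], which builds on the information states of [7]. We know of no other proof of its main bound. References to [1] follow the arXiv version of February 2024.

**Standard tools.** Telescoping Bellman residuals along a trajectory is classical; see, for example, [8]. Our concentration step is the subset argument of [9], and our counting step is the usual one for optimistic algorithms [10].

**Notations.** Let $[n]=\{1,\dots,n\}$ and $N\vee1=\max\{N,1\}$, and put
$$\iota=\ln\frac{KHSOA}{\delta},\qquad G=\frac{e^{|\gamma|H}-1}{|\gamma|}.$$
Let $I_h$ be the closed interval with endpoints $1$ and $e^{\gamma(H-h+1)}$. Its length is $L_h=|e^{\gamma(H-h+1)}-1|$, and $\operatorname{clip}_h$ sends a real number to the nearest point of $I_h$. For either sign of $\gamma$,
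$$e^{\gamma r}I_{h+1}\subseteq I_h\qquad\text{for all } r\in[0,1].\tag{1}$$
For distributions on a finite set, $\mathrm{TV}(p,q)=\max_B\,(p(B)-q(B))$. If $g$ takes values in an interval of length $L$, then
$$|\mathbb E_p\,g-\mathbb E_q\,g|\le L\cdot\mathrm{TV}(p,q).\tag{2}$$

## 3 Problem Formulation

**The POMDP Model.** There are $S$ hidden states, $O$ observations, $A$ actions and known rewards $r_h(s,a)\in[0,1]$. An episode starts with $\mathbf S_1\sim\mu_1$ and the empty history $\mathbf F_1$. A policy $\pi$ maps histories to actions, and for $h\in[H]$,
$$\mathbf A_h=\pi_h(\mathbf F_h),\quad \mathbf S_{h+1}\sim\mathbb T_{h,\mathbf A_h}(\cdot|\mathbf S_h),\quad \mathbf O_{h+1}\sim\mathbb O_{h+1}(\cdot|\mathbf S_{h+1}),\quad \mathbf F_{h+1}=(\mathbf F_h,\mathbf A_h,\mathbf O_{h+1}).$$
The reward collected before step $h$ is $\mathbf R_h=\sum_{t<h}r_t(\mathbf S_t,\mathbf A_t)$.

**Hindsight Observation.** The agent does not know $\mu_1,\mathbb T,\mathbb O$. It plays $K$ episodes and is shown $\mathbf S_1,\dots,\mathbf S_{H+1}$ after each one.

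We call each of the distributions $\mu_1$, $\mathbb T_{h,a}(\cdot|s)$ and $\mathbb O_{h+1}(\cdot|s)$ a *row*. Row $x$ is a distribution $p_x$ on $d_x\in\{S,O\}$ points, and there are $1+HSA+HS\le3HSA$ rows. An episode draws one sample from each of $2H+1$ distinct rows. Hindsight reveals these rows and their samples.

**Learning Objective.** For $\gamma\ne0$, the entropic value of a policy is
$$J(\pi)=\frac1\gamma\ln\mathbb E^\pi\big[e^{\gamma\mathbf R_{H+1}}\big]\in[0,H].$$
Let $\pi^\star$ maximize $J$. Randomized policies are mixtures of deterministic ones and do no better. If the agent plays $\hat\pi^k$ in episode $k$, then
$$\operatorname{Regret}(K)=\sum_{k=1}^K\big(J(\pi^\star)-J(\hat\pi^k)\big).$$

## 4 Algorithm Design

Let $N^k(x)$ be the number of samples of row $x$ collected before episode $k$. Let $\hat p_x^k$ be their empirical distribution, or the uniform distribution if $N^k(x)=0$. These estimates form the model $(\hat\mu_1^k,\hat{\mathbb T}^k,\hat{\mathbb O}^k)$. The *residue* of a row is
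$$w^k(x)=\min\Big\{1,\ 3\sqrt{\frac{\lambda\, d_x\,\iota}{N^k(x)\vee1}}\Big\},$$
where $\lambda\ge1$ is a parameter. **The choice in [1] is $\lambda=H$.** We write $\mathsf m^k$, $\mathsf t_h^k(s,a)$ and $\mathsf o_{h+1}^k(s)$ for the residues of the initial, transition and emission rows. The bonus is
$$\mathsf b_h^k(s,a)=L_h\min\Big\{1,\ \mathsf t_h^k(s,a)+\sum_{s'}\hat{\mathbb T}^k_{h,a}(s'|s)\,\mathsf o^k_{h+1}(s')\Big\}.$$

For a function $g(s',o)$, put
$$\mathsf P_hg(s,a)=\sum_{s',o}\mathbb T_{h,a}(s'|s)\,\mathbb O_{h+1}(o|s')\,g(s',o),$$
and define $\hat{\mathsf P}_h^k$ likewise from the estimates. The *empirical beta vectors* of a policy $\pi$ start from $\hat\beta^{k,\pi}_{H+1,f}\equiv1$. For a history $f$ at step $h$, with $a=\pi_h(f)$,
$$\hat\beta^{k,\pi}_{h,f}(s)=\operatorname{clip}_h\Big(\hat{\mathsf P}^k_hg(s,a)+\operatorname{sgn}(\gamma)\,\mathsf b_h^k(s,a)\Big),\qquad g(s',o)=e^{\gamma r_h(s,a)}\hat\beta^{k,\pi}_{h+1,(f,a,o)}(s').\tag{3}$$
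The empirical value of $\pi$ is $\hat V^k(\pi)=\frac1\gamma\ln\langle\hat\mu_1^k,\hat\beta_1^{k,\pi}\rangle$.

> **Algorithm 1 (BVVI with exact planning).** For $k=1,\dots,K$:
> 1. Form the empirical model and the bonus from the first $k-1$ episodes.
> 2. Choose $\hat\pi^k\in\arg\max_\pi\hat V^k(\pi)$.
> 3. Play $\hat\pi^k$, then observe the hidden states.

**Remark 4.1 (Relation to the printed pseudocode).** Step 2 is the planner that the analysis in [1] assumes. That paper describes its planning as exact (Section 5) and takes $\hat\pi^k$ to be optimal in the empirical model (Corollary 7.5). It invokes $\hat V^k(\pi^\star)\le\hat V^k(\hat\pi^k)$ as a fact (Appendix D.2.2), and this inequality is also all we use. Its pseudocode, however, selects the action at step $h$ before adding the bonus of step $h$. Appendix A shows that this rule has linear regret.

We also settle two details. Unvisited rows keep their uniform initialization, whereas the printed update would set them to zero. The emission residue uses the counts available before episode $k$, whereas the printed index is $k+1$.

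Like the theorem in [1], ours is purely statistical. Step 2 searches a finite set of policies, whose size can be doubly exponential in $H$. The variant in Appendix B has the same cost as the printed loop.

## 5 Main Results

**Theorem 5.1 (Regret).** *For every $\gamma\neq0$, $K\ge1$, $\delta\in(0,1)$ and $\lambda\ge1$, with probability at least $1-4\delta$, Algorithm 1 satisfies*
$$\operatorname{Regret}(K)\le42\,\underbrace{\frac{e^{|\gamma|H}-1}{|\gamma|}}_{\text{risk}}\ \underbrace{H\sqrt K\big(\sqrt{S^2A}+\sqrt{SO}+1\big)}_{\text{estimation}}\ \underbrace{\sqrt{\lambda\iota}}_{\text{bonus width}}.$$
*In particular, for $\lambda=H$,*
$$\operatorname{Regret}(K)=\mathcal O\Big(\frac{e^{|\gamma|H}-1}{|\gamma|H}\,H^2\sqrt{KS^2AO}\,\sqrt{H\ln\frac{KHSOA}{\delta}}\Big).$$

Dividing by $K$ gives the sample complexity.

**Corollary 5.2 (Sample complexity).** *If $K\ge126^2\lambda G^2H^2S^2AO\,\iota/\epsilon^2$, then $\frac1K\sum_kJ(\hat\pi^k)\ge J(\pi^\star)-\epsilon$ with probability at least $1-4\delta$.*

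**Remark 5.3.** The explicit bound stated in [1] is
$$48\,G\sqrt{H\iota}\,\big(\sqrt{KS}+H\sqrt{KS^2A}+H\sqrt{KSO}+H\sqrt K\big).$$
Theorem 5.1 with $\lambda=H$ is smaller term by term. Taking $\lambda=1$ saves a further factor $\sqrt H$.

## 6 Beta Vector and the Supermartingale

The theorem is vacuous for $\delta\ge1/4$, so we assume $\delta<1/4$, which gives $\iota>1$. We use one standard result.

**Fact (Azuma–Hoeffding [11]).** *Let $X_1,\dots,X_n\in[0,M]$ be adapted to a filtration $(\mathcal F_i)$, and let $t>0$. Each of the two sums $\pm\sum_i\big(X_i-\mathbb E[X_i|\mathcal F_{i-1}]\big)$ exceeds $t$ with probability at most $e^{-2t^2/(nM^2)}$.*

### 6.1 Statistical Error and the Bonus

**Lemma 6.1 (Confidence event).** *With probability at least $1-3\delta$, for every $k\in[K]$,*
$$\mathrm{TV}(\hat p^k_x,p_x)\le w^k(x)\quad\text{for all rows }x.\tag{4}$$
*Whenever (4) holds, every function $g$ with values in $I_h$ satisfies*
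$$\big|\hat{\mathsf P}^k_hg-\mathsf P_hg\big|\le\mathsf b^k_h.\tag{5}$$

*Proof.* Draw an independent i.i.d. sequence from each row in advance, and let the $n$-th use of the row return the $n$-th term. Fix $x$ and $n\in[K]$, and apply the Fact to the indicator of each of the $2^{d_x}$ sets of outcomes. The empirical distribution of the first $n$ terms is then within $3\sqrt{d_x\iota/n}$ of $p_x$, except with probability $2^{d_x}e^{-18d_x\iota}\le e^{-\iota}$. A union bound over $x$ and $n$ costs $3HSAKe^{-\iota}\le3\delta$. This proves (4), which is trivial when $w^k(x)=1$, and in particular for unvisited rows.

For (5), drop the indices and write
$$(\hat{\mathsf P}-\mathsf P)g=(\hat{\mathbb T}-\mathbb T)\mathbb Og+\hat{\mathbb T}(\hat{\mathbb O}-\mathbb O)g.$$
By (2), the absolute value is at most $L_h(\mathsf t+\hat{\mathbb T}\mathsf o)$. It is also at most $L_h$, since both averages lie in $I_h$. ∎

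### 6.2 The Drift of the Beta Vectors

Fix $k$ and fix past data satisfying (4). We omit the index $k$. Run any policy $\pi$ for one fresh episode in the *true* model, and define
$$\mathbf Y_h=\frac{e^{\gamma\mathbf R_h}\,\hat\beta^{\pi}_{h,\mathbf F_h}(\mathbf S_h)}{e^{\gamma H}-1},\qquad h\in[H+1].\tag{6}$$
Let $\mathcal G_h$ be the $\sigma$-algebra generated by $\mathbf F_h,\mathbf S_1,\dots,\mathbf S_h$.

**Lemma 6.2 (Drift).** *For every $h\in[H]$,*
$$0\le\mathbf Y_h-\mathbb E^\pi[\mathbf Y_{h+1}\,|\,\mathcal G_h]\le4\,\mathbb E^\pi\big[\mathsf t_h(\mathbf S_h,\mathbf A_h)+\mathsf o_{h+1}(\mathbf S_{h+1})\,\big|\,\mathcal G_h\big].$$

*Proof.* Condition on $\mathcal G_h$, write $(f,s,a)=(\mathbf F_h,\mathbf S_h,\mathbf A_h)$, and take $g$ as in (3). By (1), $g$ has values in $I_h$, so $z=\mathsf P_hg(s,a)$ lies in $I_h$.

By (5), the number being clipped in (3) lies between $z$ and $z+2\operatorname{sgn}(\gamma)\mathsf b_h(s,a)$. Clipping to an interval that contains $z$ can only move this number toward $z$, and never past it. Hence
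$$\mathbf Y_h-\mathbb E^\pi[\mathbf Y_{h+1}|\mathcal G_h]=\frac{e^{\gamma\mathbf R_h}}{L_1}\operatorname{sgn}(\gamma)\big(\hat\beta^\pi_{h,f}(s)-z\big)\in\Big[0,\ \frac{2e^{\gamma\mathbf R_h}\mathsf b_h(s,a)}{L_1}\Big].$$
Iterating (1) gives $e^{\gamma\mathbf R_h}I_h\subseteq I_1$, so $e^{\gamma\mathbf R_h}L_h\le L_1$. The drift is therefore at most $2(\mathsf t+\hat{\mathbb T}\mathsf o)$. Finally, $\hat{\mathbb T}\mathsf o\le\mathbb T\mathsf o+\mathsf t$ by (2) and (4), because $0\le\mathsf o\le1$. ∎

## 7 Regret Analysis

We now prove Theorem 5.1.

### 7.1 From Regret to Residues

Let $u(v)=e^{\gamma v}/(e^{\gamma H}-1)$. For either sign of $\gamma$, this function is increasing and satisfies $u'\ge1/G$ on $[0,H]$. Let
$$\mathbf W=\mathsf m+\sum_{h=1}^H\big(\mathsf t_h(\mathbf S_h,\mathbf A_h)+\mathsf o_{h+1}(\mathbf S_{h+1})\big)\in[0,3H]$$
be the total residue of the rows used by the episode.

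The process (6) ends at the true value, since $\mathbb E^\pi\mathbf Y_{H+1}=u(J(\pi))$. It starts near the empirical value, since $|\mathbb E^\pi\mathbf Y_1-u(\hat V(\pi))|\le\mathsf m$ by (2) and (4). Summing Lemma 6.2 over $h$ therefore gives, for every policy $\pi$,
$$-\mathsf m\ \le\ u(\hat V(\pi))-u(J(\pi))\ \le\ \mathsf m+4\,\mathbb E^\pi[\mathbf W-\mathsf m].\tag{7}$$
Apply the left inequality to $\pi^\star$ and the right one to $\hat\pi$. Since $\hat V(\pi^\star)\le\hat V(\hat\pi)$,
$$\frac{J(\pi^\star)-J(\hat\pi)}{G}\le u(J(\pi^\star))-u(J(\hat\pi))\le\mathsf m+u(\hat V(\hat\pi))-u(J(\hat\pi))\le4\,\mathbb E^{\hat\pi}\mathbf W.$$

Let $\mathbf W_k$ be the total residue in the $k$-th episode actually played, and let $\mathbb E_k$ denote expectation given everything before that episode. On the event of Lemma 6.1,
$$\operatorname{Regret}(K)\le4G\sum_{k=1}^K\mathbb E_k\mathbf W_k.\tag{8}$$

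### 7.2 Count the Residues

Let $n_x$ be the number of uses of row $x$ over all $K$ episodes, and put $\Delta=\sqrt{S^2A}+\sqrt{SO}$. Then
$$\sum_xn_x\le3HK,\qquad\sum_xd_x=S+HS^2A+HSO\le H\Delta^2.$$
At successive uses of row $x$, its count equals $0,1,\dots,n_x-1$. The bound $\sum_{j=0}^{n-1}(j\vee1)^{-1/2}\le2\sqrt n$ and the Cauchy–Schwarz inequality give
$$\sum_k\mathbf W_k\le6\sqrt{\lambda\iota}\sum_x\sqrt{d_xn_x}\le6\sqrt3\,H\Delta\sqrt{\lambda K\iota}.\tag{9}$$
By Azuma–Hoeffding, with probability at least $1-e^{-\iota}\ge1-\delta$,
$$\sum_k\mathbb E_k\mathbf W_k\le\sum_k\mathbf W_k+3H\sqrt{K\iota/2}.\tag{10}$$
Thus (8), (9) and (10) hold together with probability at least $1-4\delta$, and then
$$\operatorname{Regret}(K)\le GH\sqrt{K\iota}\,\big(24\sqrt{3\lambda}\,\Delta+6\sqrt2\big)\le42\,GH\sqrt{\lambda K\iota}\,(\Delta+1).$$
The second form of the theorem follows from $\Delta+1\le3\sqrt{S^2AO}$. ∎

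**Discussion.** Three choices account for the shorter argument.

1. We condition on the hidden states, which the analysis may do even though the policy cannot. This removes the reference model, both belief processes and the representation theorem.
2. We compare each empirical beta vector with its own backup under the true model. The true beta vectors never appear, so there is no cross term between model error and value error. The two inductions of [1] become the two sides of (7).
3. We treat all rows alike. One confidence event covers every history, and one count covers the prior, transition and emission errors.

For $\lambda=1$ and $O\le SA$, the bound is $\tilde{\mathcal O}(GH\sqrt{S^2AK})$. This is the order obtained for the fully observed algorithm RSVI2 in [3].

## 8 Conclusion and Future Work

With exact planning, the regret bound of BVVI follows from a confidence event, a drift inequality and a count of visits. The bound fails for the printed greedy rule, and Appendix B restores it by inserting the missing bonus and removing the clipping. We make no claim about a greedy loop that inserts the bonus but still clips, since clipping breaks the linear identity behind backward induction. Its regret, and the optimal dependence on $S$ and $H$, are left for future work.

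## Appendix A: The Printed Greedy Step

Neither appendix is needed for Theorem 5.1. The pseudocode of [1] computes risk beliefs from $\hat\sigma_1=\hat\mu_1$ and
$$\hat\sigma_{h+1,(f,a,o)}(s')=O\sum_s\hat\sigma_{h,f}(s)\,e^{\gamma r_h(s,a)}\,\hat{\mathbb T}_{h,a}(s'|s)\,\hat{\mathbb O}_{h+1}(o|s').$$
For $h=H,\dots,1$, it chooses $\hat\pi_h(f)$ to maximize $\frac1\gamma\ln q_h(f,a)$ over $a$, where
$$q_h(f,a)=\frac1O\sum_o\big\langle\hat\sigma_{h+1,(f,a,o)},\ \hat\beta_{h+1,(f,a,o)}\big\rangle.$$
Only afterwards does it add $\mathsf b_h$, through (3).

**Proposition A.1 (Linear regret).** *There is a deterministic instance with $H=S=A=2$, $O=1$ and $\gamma=\ln3$ on which this rule has regret $K/6$ for every $K$.*

*Proof.* The initial state is $1$. Action $a$ always leads to state $1$, and action $b$ always leads to state $2$. Action $b$ earns nothing, while
$$r_1(\cdot,a)=\tfrac23,\qquad r_2(1,a)=\tfrac16,\qquad r_2(2,a)=1.$$
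The optimal sequence $(b,a)$ earns $1$, and $(a,a)$ earns $5/6$.

At step 2, action $c$ has score $q_2(f,c)=\sum_s\hat\sigma_{2,f}(s)3^{r_2(s,c)}$, so $a$ is strictly preferred at both histories. Both therefore have the same beta vector $(y_1,y_2)$, which lies in $[1,3]^2$ because of the clipping.

As long as $b$ has not been tried at step 1, its score there is $(y_1+y_2)/2$. The score of $a$ is $3^{2/3}(y_1+y_2)/2$ in the first episode. In later episodes it is
$$3^{2/3}y_1>2y_1\ge(y_1+y_2)/2.$$
Hence $(a,a)$ is played in every episode. The same holds if the update sets unvisited rows to zero: from the second episode on, $b$ then has score zero along the played path, while $a$ has a positive score. ∎

For fixed $\delta<1/4$, this contradicts a bound of order $\sqrt{K\ln K}$.

## Appendix B: A Repaired Greedy Loop

Take $\lambda=H$ and change the loop of Appendix A in two places. Omit the clipping from (3), and choose $\hat\pi_h(f)$ to maximize
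$$\operatorname{sgn}(\gamma)\,q_h(f,a)+\langle\hat\sigma_{h,f},\mathsf b_h(\cdot,a)\rangle.\tag{11}$$

**Theorem B.1 (Regret of the greedy loop).** *With probability at least $1-4\delta$, this algorithm satisfies the bound of Theorem 5.1 for $\lambda=H$, with $60$ in place of $42$.*

Besides the chain rule for relative entropy, we use three standard facts about distributions on a finite set [12, 13].

- (a) The empirical distribution of $n$ i.i.d. samples from $p$ equals a given $q$ with probability at most $e^{-n\mathrm{KL}(q\Vert p)}$.
- (b) $\mathrm{TV}(q,p)^2\le\mathrm{KL}(q\Vert p)/2$.
- (c) $\mathbb E_q\phi\le\mathrm{KL}(q\Vert p)+\ln\mathbb E_pe^\phi$ for every function $\phi$.

Transferring an expectation between two models through a divergence, as in Step 4 below, is a known device; see, for example, [14].

*Proof.* **Step 1: the confidence event.** For $1\le n<K$, a row has at most $(n+1)^{d_x-1}\le e^{(d_x-1)\iota}$ possible empirical distributions. By (a) and the union bound of Lemma 6.1, with probability at least $1-3\delta$,
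$$\mathrm{KL}(\hat p_x^k\Vert p_x)\le d_x\iota/N^k(x)\quad\text{whenever }N^k(x)\ge1.\tag{12}$$
By (b), this implies (4) and (5). Fix $k$ and past data satisfying (12), and let $\hat{\mathbb E}^\pi$ denote expectation in the empirical model.

**Step 2: the loop plans exactly.** For any $\pi$, the score (11), computed from the unclipped vectors of $\pi$ at $a=\pi_h(f)$, equals $\operatorname{sgn}(\gamma)\langle\hat\sigma_{h,f},\hat\beta^\pi_{h,f}\rangle$. The beliefs do not depend on $\pi$. By backward induction, $\hat\pi$ maximizes this quantity over $\pi$ at every $(h,f)$. Unrolling the unclipped recursion at $h=1$ shows that $\hat\pi$ maximizes
$$U(\pi)=\hat{\mathbb E}^\pi u(\mathbf R_{H+1})+B(\pi),\qquad B(\pi)=\hat{\mathbb E}^\pi\sum_{h=1}^H\frac{e^{\gamma\mathbf R_h}\mathsf b_h(\mathbf S_h,\mathbf A_h)}{L_1}.$$
Since $e^{\gamma\mathbf R_h}L_h\le L_1$, we have $\mathsf m+B(\pi)\le\hat{\mathbb E}^\pi\mathbf W$.

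**Step 3: regret in the empirical model.** Define $\beta^\pi$ by (3) with the true rows, no bonus and no clipping. Its entries at step $h$ lie in $I_h$ by (1), and $\langle\mu_1,\beta_1^\pi\rangle=e^{\gamma J(\pi)}$. Form the process (6) from $\beta^\pi$ and run it in the empirical model. By (5), its drift at step $h$ is at most $e^{\gamma\mathbf R_h}\mathsf b_h/L_1$ in absolute value. Summing as in Section 7.1,
$$\big|\hat{\mathbb E}^\pi u(\mathbf R_{H+1})-u(J(\pi))\big|\le\mathsf m+B(\pi).$$
Consequently,
$$u(J(\pi^\star))\le U(\pi^\star)+\mathsf m\le U(\hat\pi)+\mathsf m\le u(J(\hat\pi))+2\,\hat{\mathbb E}^{\hat\pi}\mathbf W.\tag{13}$$

**Step 4: return to the true model.** Call a row *saturated* if its residue is $1$. By (12), every other row satisfies
$$\mathrm{KL}(\hat p_x\Vert p_x)\le\frac{w(x)^2}{9H}\le\frac{w(x)}{9H}.$$
Let $\mathbf X=3H$ if the episode uses a saturated row, and $\mathbf X=\mathbf W$ otherwise, so that $\mathbf W\le\mathbf X\le3H$.

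Stop the episode just before it samples a saturated row. Earlier samples determine which row comes next, so the stopped episode determines $\mathbf X$. By the chain rule, the relative entropy of its empirical law with respect to its true law is at most $\hat{\mathbb E}^{\hat\pi}\mathbf X/(9H)$. Apply (c) to $\phi=\mathbf X/(3H)\in[0,1]$, using $e^\phi\le1+(e-1)\phi$:
$$\hat{\mathbb E}^{\hat\pi}\mathbf X\le\tfrac13\,\hat{\mathbb E}^{\hat\pi}\mathbf X+(e-1)\,\mathbb E^{\hat\pi}\mathbf X.$$
Together with (13) and $3(e-1)<5.2$, this gives $J(\pi^\star)-J(\hat\pi)\le5.2\,G\,\mathbb E^{\hat\pi}\mathbf X$.

**Step 5: summation.** Put $\Lambda=\Delta\sqrt{H^3K\iota}$. If $K\le60\Lambda$, the theorem follows from $\operatorname{Regret}(K)\le HK\le GK$. So assume $K>60\Lambda$.

Row $x$ is used at most $9Hd_x\iota+1\le10Hd_x\iota$ times while saturated. By (9),
$$\sum_k\mathbf X_k\le6\sqrt3\,\Lambda+30H^2\iota\sum_xd_x\le6\sqrt3\,\Lambda+\frac{30\Lambda^2}{K}\le11\Lambda.$$
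Inequality (10) holds equally for $\mathbf X_k$. Hence, with probability at least $1-4\delta$,
$$\operatorname{Regret}(K)\le5.2\,G\big(11\Lambda+3H\sqrt{K\iota/2}\big)\le60\,G\sqrt{H^3K\iota}\,(\Delta+1).\qquad∎$$
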